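# Exact Position Tracking without Preview for Four-Input Aerial Vehicles with Spurious Forces and Free Heading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spurious forces induced by control moments make an aerial vehicle non-minimum phase when its position and heading are prescribed. We determine exactly when releasing the heading removes this obstruction. The model is a rigid body with one thrust input, full moment authority, and arbitrary known coupling. Inputs must stay bounded, but no limit is prescribed. The answer depends on the inertia and on one $3\times3$ coupling matrix. References with slowly varying acceleration, bounded and away from free fall, can all be tracked without preview if and only if this matrix has rank two and is not the symmetric matrix of a quadratic first integral of the free rigid body. References with a given bound on the required force can all be tracked if and only if the matrix has rank two and its kernel is not a principal axis of inertia. When these conditions hold, the position error vanishes in finite time from every initial state. When they fail, deterministic causal controllers with a given ultimate bound on inputs and angular velocity have a positive worst-case asymptotic error.

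## I. Introduction

Inspection and manipulation require an aerial vehicle to place itself accurately, often along a path that is revealed only during the flight. On helicopters, tail-sitters and multirotors with tilted propellers, control moments come with lateral forces, called *spurious forces* [1], [2]. If the center of mass is held exactly on its path, these forces dictate two of the three moments. The attitude may then swing without damping or diverge.

Table I lists the main responses to this difficulty. Hauser *et al.* [3] and Koo and Sastry [4] neglect the coupling in the design and accept a tracking error. For planar or axisymmetric vehicles, one can control the center of oscillation instead of the center of mass [5]–[7]. Stable inversion [5], [8] recovers exactness by using the future of the reference. Mu and Chirarattananon [9] invert the dynamics of tilted multirotors on a finite horizon, without a stability result for the attitude. Zhong *et al.*, as reported in [1], prove almost global tracking for quadrotors with tilted propellers.

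**Table I.** Earlier work on force–moment coupling.

| Work | Platform | Task | Result |
|---|---|---|---|
| [3], [4] | Planar VTOL, helicopter | Tracking | Bounded error |
| [5]–[7] | Planar or axisymmetric | Stabilization, tracking | Convergence through the center of oscillation |
| [9] | Tilted multirotors | Planning | Finite-horizon inversion |
| [1] | Canonical model | Static hovering | Local exponential stability under gain conditions |
| **This work** | Canonical four-input model | Exact tracking, no preview, free heading | Necessary and sufficient conditions, all initial states |

Orelli *et al.* [1] introduced a canonical model for these vehicles. They identified non-minimum-phase behavior as the main obstacle to its analysis and left tracking open. Unstable zero dynamics are a classical obstruction to tracking a rich family of references [10], and the recent account [11] describes the loss of attitude stability as the price of perfect positioning. To our knowledge, it has not been determined for which vehicles that price is unavoidable.

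We answer this question for two classes of references. Theorem 1 treats references whose required force varies slowly between positive bounds. Apart from vehicles that cannot produce force in all three directions, the only exceptions have an energy that the spare moment cannot change. Theorem 2 treats references whose required force is bounded but otherwise arbitrary.

For example, take a tail-sitter that applies a vectored force at a point of its third principal axis, below the center of mass, and has an independent moment about that axis. Its linearization has unstable zeros that this moment does not affect. Nevertheless, it can track all references of the first class exactly if and only if $J_1\ne J_2$.

The method is to hover along a periodic attitude motion on which the spare moment controls the linearized internal dynamics. Several ingredients are known: the use of spare inputs to place zeros [12], hovering while rotating [13], Coron's return method [14], and the controllability of a rigid body with one torque [15]. The new steps are to show that such a motion exists for every non-conservative coupling of rank two, and to prove a matching lower bound for all causal controllers.

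Section II presents the model and the control law, Section III contains the analysis, and Section IV concludes. The Appendix states the quoted results (F1)–(F4).

## II. Canonical Model and Actuation Properties

### A. Canonical Model

We use the four-input model of [1]:

$$
\begin{aligned}
m\ddot p&=-mge_3+RF, & F&=Au_f+Bu_\tau,\\
\dot R&=R\,\Omega^\times, & J\dot\Omega&=-\Omega\times J\Omega+Cu_\tau .
\end{aligned}\tag{1}
$$

Here $p$ is the center of mass, $R\in SO(3)$ is the attitude, and $u=(u_f,u_\tau)\in\mathbb R\times\mathbb R^3$ is the input. The column $A$ is nonzero, $C$ is invertible, and $B$ is arbitrary. The *preferential direction* is $d=A/\|A\|$, and the *thrust* is $d\cdot F$.

The principal moments $J_i>0$ satisfy the triangle inequalities, as for any rigid body. A *principal axis* is any eigendirection of $J$. Put $q(\Omega)=J^{-1}(J\Omega\times\Omega)$, and let $q(\cdot,\cdot)$ be its symmetric bilinear form. In a principal frame, with $(i,j,k)$ cyclic,

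$$
q_i(\Omega)=a_i\Omega_j\Omega_k,\qquad a_i=\frac{J_j-J_k}{J_i},\qquad |a_i|\le1. \tag{2}
$$

### B. Actuation Properties

Define the *coupling matrix*

$$
S=d^\times BC^{-1}J .
$$

Then $\operatorname{rank}[A\ B]=1+\operatorname{rank}S$. A pair $(F,\dot\Omega)$ is produced by an input, necessarily unique, exactly when $S(\dot\Omega-q(\Omega))=d\times F$.

Suppose that $\operatorname{rank}S=2$, which is the generic case. Let the unit vector $b$ span $\ker S$, and put $G=S^\dagger d^\times$. Then $Gd=0$, $G$ maps $d^\perp$ bijectively onto $b^\perp$, and $SG=d^\times$. After an invertible linear change of inputs, $F$ and a scalar $w$ can be assigned freely, with

$$
\dot\Omega=q(\Omega)+GF+bw. \tag{3}
$$

Thus $w$ is the spare moment, which produces no force.

**Definition 1.** The vehicle is *conservative* if $S=S^\top$ and $\Omega^\top Sq(\Omega)=0$ for all $\Omega$.

**Lemma II.1.** *If the vehicle is conservative and $\operatorname{rank}S=2$, then $b=\pm d$, and this is a principal axis.*

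*Proof.* Since $d^\top S=0$, symmetry gives $Sd=0$. Differentiating $\Omega^\top Sq(\Omega)=0$ at $\Omega=d$ gives $Sq(d)=0$, so $q(d)$ is parallel to $d$. But $Jd\cdot q(d)=0$ and $Jd\cdot d>0$. Hence $q(d)=0$. ∎

Whenever $b$ is principal, take it as the third axis of a principal frame and write $\Omega=z+rb$ with $z\perp b$. Then (3) becomes

$$
\dot z=r\Lambda z+GF,\qquad \dot r=b\cdot q(z)+w,\qquad
\Lambda=\begin{bmatrix}0&a_1\\a_2&0\end{bmatrix}. \tag{4}
$$

In particular, $\operatorname{tr}\Lambda=0$ and $\|\Lambda\|\le1$. We write $E$ for the rotation of $b^\perp$ by $\pi/2$.

### C. Periodic Hovering

For $\nu\in\{0,1\}$, consider the single-input system on $\mathbb S^2\times\mathbb R^3$

$$
\Sigma_\nu:\qquad \gamma'=\gamma\times\omega,\qquad \omega'=q(\omega)+\nu G\gamma+bw .
$$

Up to a scaling of time, $\Sigma_1$ describes the attitude while the center of mass stays at rest. The vector $\gamma$ is the vertical seen from the body. The system $\Sigma_0$ is the limit of fast rotation.

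**Definition 2.** A *regular cycle* of $x'=X(x)+wY(x)$ is a smooth periodic pair $(x^\circ,w^\circ)$ that solves the system and whose linearization is controllable over one period.

By (F4), a regular cycle has a periodic feedback $w^*(\sigma,x)$ that keeps solutions near it under small perturbations.

### D. Control Law

Let $p_r$ be a $C^2$ reference. Put $e=p-p_r$, and let $f_r=m(ge_3+\ddot p_r)$ be the required force.

The interval $[0,1]$ is used for an initial maneuver, specified in Section III. Let $\bar e$ be the cubic on $[1,2]$ that joins $(e(1),\dot e(1))$ to $(0,0)$, extended by zero. For $t\ge1$ and any gains $k_p,k_v>0$, apply

$$
F=R^\top f,\qquad f=f_r+m\ddot{\bar e}-k_p(e-\bar e)-k_v(\dot e-\dot{\bar e}). \tag{5}
$$

This gives $e=\bar e$, so $e=0$ for $t\ge2$.

It remains to keep the attitude motion bounded. For a unit vector $n(t)$ and a scale $\lambda(t)>0$, set

$$
\gamma=R^\top n,\qquad \omega=\Omega/\lambda,\qquad \sigma=\int_1^t\lambda,\qquad w=\lambda^2w^*(\sigma,\gamma,\omega). \tag{6}
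$$

With primes denoting $d/d\sigma$, equation (3) gives

$$
\gamma'=\gamma\times\omega+\frac{R^\top\dot n}{\lambda},\qquad
\omega'=q(\omega)+\frac{GR^\top f}{\lambda^2}+bw^*-\frac{\dot\lambda}{\lambda^2}\,\omega . \tag{7}
$$

## III. Tracking Analysis

A *causal controller* is a deterministic rule that produces a locally bounded measurable input, with $u(t)$ depending only on the initial state and on $(p_r,\dot p_r,\ddot p_r)$ over $[0,t]$. This includes well-posed dynamic, time-varying and hybrid feedback.

A controller *tracks* a class of references if there is $M$ such that, for every initial state and every reference in the class,

$$
e(t)\to0,\qquad \limsup_{t\to\infty}\big(\|\Omega\|+\|u\|\big)\le M .
$$

Fix any $0<f_-<mg<f_+$. We consider two classes of $C^2$ references:

- $\mathcal S_\delta$ consists of those with $f_-\le\|f_r\|\le f_+$ and $\|f_r(t)-f_r(t')\|\le\delta$ whenever $|t-t'|\le1$.
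- $\mathcal B_D$ consists of those with $\|f_r\|\le D$.

The first class contains all references with sufficiently small acceleration, as well as large accelerations that change slowly.

**Problem 1.** Determine which vehicles (1) can track $\mathcal S_\delta$ for some $\delta>0$, and which can track $\mathcal B_D$.

### A. Construction of Regular Cycles

Consider an analytic system $x'=X(x)+wY(x)$. Let $\mathcal L_0$ be the ideal generated by $Y$ in the Lie algebra generated by $X$ and $Y$. We say that the system has *full rank* at $x$ if $\mathcal L_0(x)$ is the whole tangent space.

A *closed arc* is a trajectory on some $[0,T]$ with bounded input, $x(T)=x(0)$, and controllable linearization.

**Lemma III.1.**

*(a) If there is a closed arc, then the system, and every system sufficiently $C^1$-close to it near the arc, has a regular cycle uniformly close to the arc.*

*(b) Suppose the system has full rank at $x_0$, and every state reachable from $x_0$ can be steered arbitrarily close to $x_0$. Then there is a closed arc.*

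*(c) Suppose $X(x_0)=0$, the system has full rank at $x_0$, and $[DX(x_0)\ \ Y(x_0)]$ is onto. Then there are closed arcs arbitrarily close to $x_0$.*

*Proof.* (a) Choose $\phi_i\in C_c^\infty(0,T)$ whose effects on the linearized endpoint form a basis. Approximate the input of the arc in $L^1$ by $\tilde w\in C_c^\infty(0,T)$.

Consider the map from $(c_i)$ to the endpoint of the perturbed system with input $\tilde w+\sum c_i\phi_i$ and initial state $x(0)$. It is $C^1$-close to the corresponding map for the original system and input, which is a local diffeomorphism sending $0$ to $x(0)$. It therefore takes the value $x(0)$ at a small $(c_i)$, with invertible differential. Extend this input periodically.

(b) By (F1), some input steers $x_0$ to a state $x_1$ with controllable linearization. By the implicit function theorem, nearby inputs steer every state near $x_0$ exactly to $x_1$, still with controllable linearization. Steer $x_1$ to one such state and concatenate.

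(c) In local coordinates centered at $x_0$, choose a row $K$ such that $A_K=DX(x_0)+Y(x_0)K$ is invertible. For small $T>0$, the matrix $e^{TA_K}-I$ is invertible. Put $w=Kx+\tilde w$. The implicit function theorem gives, for every small $\tilde w$, a small trajectory with $x(T)=x(0)$. Feedback changes neither the rank of $\mathcal L_0$ nor the controllability of a linearization. Choose $\tilde w$ by (F1). ∎

### B. Cycles near Hovering

In this subsection and the next, $\operatorname{rank}S=2$. Call the vehicle *axial* if $b=\pm d$ and this axis is principal.

**Lemma III.2.** *If the vehicle is not axial, then $\Sigma_1$ has regular cycles arbitrarily close to $(d,0)$.*

*Proof.* We verify the hypotheses of Lemma III.1(c) and then apply part (a). At an equilibrium $x_0$, the space $\mathcal L_0(x_0)$ is invariant under $DX(x_0)$, since bracketing with $X$ acts there as this matrix, up to sign.

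*Case 1: $b$ is not principal.* The linearization is $(x,\omega,w)\mapsto(d\times\omega,\ Gx+bw)$, which is onto. For constant vectors $v,v'$,

$$
Z_v:=[(0,v),X]=\big(\gamma\times v,\ 2q(\omega,v)\big),\qquad [(0,v'),Z_v]=\big(0,\ 2q(v,v')\big). \tag{8}
$$

Hence $\mathcal L_0$ contains $(0,b)$ and $(0,q(b))$. The vector $q(b)$ is nonzero and orthogonal to $Jb$, so it is independent of $b$.

At $(d,0)$, the fields $Z_b$, $Z_{q(b)}$ and their bracket equal $(d\times v,0)$, with $v=b$, $q(b)$ and $\pm b\times q(b)$. They span $d^\perp\times\{0\}$. Applying $DX$ gives $\{0\}\times b^\perp$, and $(0,b)$ completes the rank.

*Case 2: $b$ is principal and $b\ne\pm d$.* As in (4), write $\omega=z+rb$, and regard $r$ as the input of

$$
\gamma'=\gamma\times z+r\,\gamma\times b,\qquad z'=G\gamma+r\Lambda z. \tag{9}
$$

A regular cycle of (9) lifts to a regular cycle of $\Sigma_1$, with $w=r'-b\cdot q(z)$. Indeed, variations of $r$ in $C_c^\infty(0,T)$ already reach every linearized endpoint of (9), so the final variation of $r$ can be assigned as well.

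The linearization of (9) at $(d,0)$ is $(x,z,r)\mapsto(d\times(z+rb),\ Gx)$, which is onto. Suppose that the rank there is not full.

The reflection $z\mapsto-z$ reverses the drift and preserves the control field. Hence $\mathcal L_0(d,0)=T_1\times T_2$ for subspaces satisfying

$$
d\times b\in T_1,\qquad GT_1\subset T_2,\qquad d\times T_2\subset T_1 .
$$

If $T_1=d^\perp$, then $T_2=b^\perp$ and the rank is full. So $T_1=\mathbb R(d\times b)$, and $T_2$ is the line $b^\perp\cap\operatorname{span}(b,d)$.

Choose a right-handed orthonormal frame $(\mathbf i,\mathbf j,b)$ with $d=s\mathbf i+cb$ and $s\neq0$, and put $\mathbf k=c\mathbf i-sb$. Then $T_1=\mathbb R\mathbf j$ and $T_2=\mathbb R\mathbf i$. Since $G:d^\perp\to b^\perp$ is bijective,

$$
G\mathbf j=\alpha\mathbf i,\qquad \alpha\ne0,\qquad h:=\mathbf j\cdot G\mathbf k\ne0 .
$$

Put $l=\mathbf j\cdot\Lambda\mathbf i$, so that $|l|\le1$.

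The drift vanishes at $(d,0)$, so (F2) gives an invariant analytic surface with tangent plane $T_1\times T_2$. In the coordinates $\xi=\mathbf j\cdot\gamma$ and $\zeta=\mathbf i\cdot z$, it has the form

$$
\mathbf k\cdot\gamma=P(\xi,\zeta)+O(3),\qquad \mathbf j\cdot z=Q(\xi,\zeta)+O(3),
$$

where $P,Q$ are quadratic forms and orders are counted in $(\xi,\zeta,r)$. On this surface, $\xi'=c\zeta-sr+O(2)$ and $\zeta'=\alpha\xi+O(2)$. Invariance at second order requires

$$
\begin{aligned}
(c\zeta-sr)P_\xi+\alpha\xi P_\zeta&=\xi(s\zeta+cr)-Q,\\
(c\zeta-sr)Q_\xi+\alpha\xi Q_\zeta&=lr\zeta+hP .
\end{aligned}
$$

The first identity gives, for some $\beta$,

$$
P=-\frac{c}{2s}\xi^2+\beta\zeta^2,\qquad Q=\kappa\,\xi\zeta,\qquad \kappa=\frac1s-2\alpha\beta .
$$

The second then gives

$$
l=-s\kappa,\qquad c\kappa=h\beta,\qquad \alpha\kappa=-\frac{hc}{2s}.
$$

It follows that $\alpha\beta=-c^2/(2s)$, so $\kappa=(1+c^2)/s$ and $l=-(1+c^2)$. Since $\alpha\kappa\neq0$, the last displayed relation forces $c\ne0$. Thus $|l|>1$, a contradiction. ∎

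For an axial vehicle, the spare moment cannot create tilt from rest. It can still act on an existing tilt, as a child pumps a swing.

**Lemma III.3.** *If the vehicle is axial and not conservative, then $\Sigma_1$ has regular cycles on which $\gamma$ is arbitrarily close to $d$.*

*Proof.* Take $b=d$. In (9), let $x$ be the projection of $\gamma$ on $d^\perp$, and put $y=Ez$. Near $\gamma=d$,

$$
x'=\sqrt{1-\|x\|^2}\;y-rEx,\qquad y'=Hx+rLy,
$$

where $H=EG|_{d^\perp}$ is invertible and $L=E\Lambda E^{-1}=-\Lambda^\top$.

Substitute $(x,y)=\epsilon\,\xi$. As $\epsilon\to0$, the system converges in $C^1$ on compact sets to the bilinear system

$$
\xi'=(X+rY)\xi,\qquad X=\langle I,H\rangle,\qquad Y=\operatorname{diag}(-E,L), \tag{10}
$$

where $\langle U,W\rangle:=\begin{bmatrix}0&U\\W&0\end{bmatrix}$. By Lemma III.1(a) and the lifting described after (9), it suffices to find a closed arc of (10). We apply Lemma III.1(b) at a point $(x_0,0)$.

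Let $\mathfrak g_0$ be the ideal generated by $Y$ in the matrix Lie algebra generated by $X,Y$. Define

$$
\mathcal D\langle U,W\rangle=[\langle U,W\rangle,Y]=\langle EU+UL,\ -LW-WE\rangle,
$$

$$
X_\theta=e^{\theta\mathcal D}X=e^{-\theta Y}Xe^{\theta Y}=\langle e^{\theta E}e^{\theta L},\ e^{-\theta L}He^{-\theta E}\rangle .
$$

We have $L^2=\mu^2I$ with $\mu^2=a_1a_2\in[-1,1]$. The eigenvalues of $\mathcal D$ are $\pm i\pm\mu$, so none is real unless $\mu^2=-1$. By (2) and $J_3>0$, that happens only when $J_3=J_1+J_2$, in which case $L=E$. In that case, split $H=H_c+H_a$ into parts that commute and anticommute with $E$.

*Step 1: the $y$-directions.* If $L\ne E$, then $\mathcal D$ is invertible, so $X$ and $\mathcal DX$ lie in $\mathfrak g_0$. They supply the directions $Hx_0$ and $(LH+HE)x_0$. If these were parallel for every $x_0$, then $LH+HE$ would be a real multiple of $H$, and $\mathcal D$ would have a real eigenvalue. So they are independent for generic $x_0$.

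If $L=E$, then $\mathcal DX=2\langle E,-H_cE\rangle$ and $\mathcal D^2X=-4\langle I,H_c\rangle$. These supply both directions when $H_c\ne0$. When $H_c=0$, the ideal contains $\langle U,0\rangle$ for $U=I,E$. Bracketing twice with $\langle0,H\rangle=X-\langle I,0\rangle$ gives $\langle0,-2HUH\rangle$, which again supplies both.

*Step 2: the $x$-directions.* The matrix $Y$ supplies $Ex_0$. The bracket $[X_\theta,X]\in\mathfrak g_0$ is block diagonal. Its upper block has the same symmetric part as $e^{\theta E}N_\theta$, where

$$
N_\theta=e^{\theta L}H-H^\top e^{-\theta L^\top}.
$$

If this symmetric part is nonzero for some $\theta$, we obtain a second direction for generic $x_0$.

Otherwise $N_\theta=\rho(\theta)e^{-\theta E}E$ for a real function $\rho$. The equation $N_\theta''=\mu^2N_\theta$ gives $\rho'=0$ and $(1+\mu^2)\rho=0$. Thus $\rho=0$ if $L\ne E$. If $L=E$, the two expressions for $N_\theta$ give

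$$
2\rho=\operatorname{tr}N_0'=\operatorname{tr}(EN_0)=-2\rho,
$$

so again $\rho=0$. Therefore $H=H^\top$ and $LH+HL^\top=0$.

Now $Sd=0$, and $S=-E^\top H^{-1}E$ on $d^\perp$. Hence $S$ is symmetric and $\omega^\top Sq(\omega)=-r\,y^\top H^{-1}Ly=0$. The vehicle is conservative, contrary to the hypothesis. So (10) has full rank at $(x_0,0)$ for generic $x_0$.

*Step 3: return.* We use the Lie saturation technique [17]. Let $\mathcal K$ be the set of matrices $Z$ such that every $e^{tZ}$, $t\ge0$, is a limit of transition matrices of (10). By the Trotter product formula, $\mathcal K$ is a closed convex cone. It contains every $X+rY$, hence $\pm Y$, and hence every $X_\theta$. We claim that $-X\in\mathcal K$.

Suppose $L\ne E$ and $-X\notin\mathcal K$. Then some linear functional $\ell$ is nonnegative on $\mathcal K$ and has $\ell(X)>0$. The function $\ell(X_\theta)$ is a nonzero exponential polynomial with no real exponent. Its dominant term as $\theta\to\infty$ has a trigonometric factor of mean zero, so it changes sign, as in [18]. This is a contradiction.

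Suppose $L=E$. Convex combinations of $X_0$ and $X_{\pi/2}$ give

$$
Z_k=\langle kI,\ kH_c+H_a\rangle\in\mathcal K,\qquad |k|\le1 .
$$

If $H_a=0$, then $Z_{-1}=-X$. Otherwise $H_a$ has distinct real eigenvalues, and so does $kH_c+H_a$ for small $k\ne0$. The system $\xi'=(Z_k+rY)\xi$ with constant $r$ is equivalent to

$$
x''=\big(k(kH_c+H_a)-r^2I\big)x .
$$

For large $r$ it has four distinct imaginary eigenvalues. Its flow is then recurrent, so $-(Z_k+rY)\in\mathcal K$, and therefore $-Z_k\in\mathcal K$. Since $Z_k$ is a strictly positive combination of $X$ and $Z_{-1}$, the claim follows.

Thus $-(X+rY)\in\mathcal K$ for all $r$. The inverse of every transition matrix is consequently a limit of transition matrices, and Lemma III.1(b) applies. ∎

### C. Cycles near a Steady Spin

**Lemma III.4.** *Suppose $b$ is not principal. Let $n_\star$ be a unit eigenvector of $J$ whose eigenvalue is simple and is the largest or the smallest. Then $\Sigma_0$ has regular cycles arbitrarily close to $(n_\star,n_\star)$.*

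Such an eigenvector exists because $J$ is not scalar.

*Proof.* We first find a point of full rank. Let $\mathcal V=\{v:(0,v)\in\mathcal L_0\}$. Formula (8) also holds for $\Sigma_0$. Hence $\mathcal V$ is closed under $q(\cdot,\cdot)$ and has dimension at least two. If $\mathcal V=\mathbb R^3$, the rank is full everywhere.

Otherwise $\mathcal V=\ker\ell$ for a linear form $\ell$, and $\ell(q(\omega))=\chi(\omega)\ell(\omega)$ for a linear form $\chi$.

The form $\chi$ does not vanish on $\mathcal V$. If it did, free motions would satisfy $\ell'=c\,\ell^2$, and their boundedness would force $c=0$. By (2), we would have $\ell_ia_i=0$ for each $i$. Then $J$ would be axisymmetric with equatorial plane $\mathcal V$, and $b\in\mathcal V$ would be principal.

Under $(\gamma,\omega)\mapsto(\gamma,\ell(\omega))$, the field $Z_v$, $v\in\mathcal V$, projects to $(\gamma\times v,\ \chi(v)\ell)$. Brackets of these fields have zero last component. They span all rotation fields of $\mathbb S^2$, because $\mathfrak{so}(3)$ is generated by $\mathcal V$ and equals its derived algebra. So the rank is full wherever $\ell\neq0$. In both cases it is full on an open dense set.

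The drift preserves volume and the proper map

$$
(\gamma,\omega)\mapsto\big(\omega\cdot J\omega,\ \|J\omega\|^2,\ \gamma\cdot J\omega\big).
$$

By the choice of $n_\star$, the fiber through $(n_\star,n_\star)$ consists of the two points $\pm(n_\star,n_\star)$. Hence $(n_\star,n_\star)$ has arbitrarily small invariant open neighborhoods.

In such a neighborhood, take a connected component of the set of full-rank points. It is invariant under the drift by (F2), and the system restricted to it is controllable by (F3). Lemma III.1(b) and (a) give a regular cycle inside it. ∎

### D. Initial Maneuver

**Lemma III.5.** *Any two states of (1) can be joined in unit time by a continuous input with positive thrust.*

*Proof.* Choose a smooth path $R(t)$ with the required attitudes and angular velocities at its ends. Arrange that, for each $i=1,2,3$, the vector $Rd$ equals $e_i,-e_i,e_i$ on three subintervals, in this order. The path fixes $u_\tau$ and leaves the thrust $T(t)$ free.

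The final position and velocity are an affine function of $T$, with linear part

$$
T\mapsto\frac1m\int_0^1\big((1-t)Rd,\ Rd\big)\,T\,dt .
$$

The image of the positive continuous functions under this map is a convex cone. If it were not $\mathbb R^6$, some nonzero pair of vectors $(\alpha,\beta)$ would satisfy $(\alpha+\beta t)\cdot Rd\ge0$ for all $t$. Each affine function $\alpha_i+\beta_it$ would then be nonnegative, nonpositive and nonnegative on three successive intervals. It would therefore vanish, a contradiction. ∎

### E. Lower Bound on the Tracking Error

**Proposition 1.** *Consider any one of the following cases:*

*(a) $\operatorname{rank}S\le1$, $f_0\in\mathbb R^3$ is arbitrary, and $N=0$;*

*(b) $\operatorname{rank}S=2$, the vehicle is conservative, $f_0=mge_3$, and $N\ge0$ is any integer;*

*(c) $\operatorname{rank}S=2$, $b$ is principal, $f_0=0$, and $N\ge0$ is any integer.*

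*For all $M,\delta>0$ there is $\eta>0$ with the following property. For every causal controller and initial state, some smooth reference with $\|f_r-f_0\|_{C^N}\le\delta$ gives*

$$
\limsup_{t\to\infty}\big(\|\Omega\|+\|u\|\big)>M\qquad\text{or}\qquad\limsup_{t\to\infty}\|e\|\ge\eta .
$$

*Proof.* We may assume $\delta\le1$. Suppose both alternatives fail for the reference constructed below. All estimates refer to large times, and their constants depend only on the vehicle, $f_0$ and $M$. Since $\ddot e=O(1)$, Taylor's formula gives $\|\dot e\|\le\eta_1$ with $\eta_1=O(\sqrt\eta)$. We choose $\eta$ last.

*Case (a).* Some unit vector $\ell$ is orthogonal to the image of $[A\ B]$. Therefore $R\ell\cdot(f_r+m\ddot e)=0$.

Choose independent vectors $f_1,f_2,f_3$ in the ball of radius $\delta$ about $f_0$. Let $f_r$ be smooth and $6h$-periodic, take values in this ball, and equal each $f_i$ on an interval of length $h$. Integrate the identity over these intervals, treating $\ddot e$ by parts. At the start of each late period we obtain

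$$
R\ell\cdot f_i=O(h+\eta_1/h),\qquad i=1,2,3 .
$$

This is impossible for small $h$ and $\eta_1\le h^2$, since $\|R\ell\|=1$.

*Cases (b) and (c).* By Lemma II.1, equation (4) applies in both cases. Choose a nonzero symmetric matrix $\Pi$ on $b^\perp$ such that $\Pi\Lambda$ is skew. In case (b), take $\Pi=S|_{d^\perp}$. In case (c), take $\Pi=E\Lambda$, or $\Pi=I$ if $\Lambda=0$.

Put $\varphi=f_r-f_0$ and

$$
\tilde z=z-mGR^\top\dot e,\qquad y=\Pi\tilde z,\qquad \vartheta=\Pi GR^\top f_0,\qquad V=\tfrac12\tilde z^\top\Pi\tilde z-f_0\cdot Rd .
$$

In case (b), $z\cdot\vartheta=f_0\cdot\frac{d}{dt}(Rd)$. Moreover $\Pi$ is invertible, and $\|\vartheta\|$ is comparable to $\|d\times R^\top f_0\|$. In case (c), $\vartheta=0$. Using $\Pi\Lambda=-\Lambda^\top\Pi$, we obtain in both cases

$$
\begin{aligned}
\dot V&=y\cdot GR^\top\varphi+O(\eta_1),\\
\dot y&=\vartheta+\Pi GR^\top\varphi+O(\|y\|+\eta_1),\\
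\dot\vartheta&=O(\|\vartheta\|+\|y\|+\eta_1).
\end{aligned}\tag{11}
$$

Replacing $(\Pi,V)$ by $(-\Pi,-V)$ if necessary, assume that $\Pi$ has an eigenvalue $\varrho>0$, with unit eigenvector $o$. We will make the bounded function $V$ grow without bound.

Fix $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta=1$. A *pulse* at time $t_0$, with width $h\le1$ and unit direction $v\perp b$, is

$$
\varphi(t)=j(h)\,\beta_h(t)\,R(t_0)G^\dagger v,\qquad \beta_h(t)=\frac1h\,\beta\Big(\frac{t-t_0}{h}\Big).
$$

Here $j(h)\in(0,h]$ is chosen so small that every such pulse has $C^N$ norm at most $\delta$. During the pulse, $GR^\top\varphi=j(h)\beta_h\,(v+O(h))$.

Choose small constants $h_1$, $\rho$, $h_2$ in this order, with $1/h_2$ an integer. On each interval $[2k,2k+2]$, the reference contains exactly one pulse, selected as follows:

1. Inspect $y$ at the times $2k+ih_2\le2k+1$. At the first such time with $\|y\|\ge\rho$, apply a pulse of width $h_2$ and direction $y/\|y\|$.
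2. If there is no such time, apply a pulse of width $h_1$ and direction $o$ at $t_0=2k+1$.

Because the controller is deterministic and causal, this rule defines a smooth reference inductively.

Under rule 1, $y$ changes by $O(h_2)$ during the pulse. The first term of $\dot V$ in (11) therefore contributes at least $j(h_2)(\rho-O(h_2))\ge j(h_2)\rho/2$.

Under rule 2, $\|y\|\le2\rho$ throughout $[2k,2k+1]$. Take $\eta_1\le\rho$ and integrate the equation for $y$ over $[t_0-\sqrt\rho,\,t_0]$. Since $\dot\vartheta=O(1)$, this gives $\vartheta(t_0)=O(\sqrt\rho)$.

Put $j_1=j(h_1)$. During the pulse, Gronwall's inequality gives $\|y\|+\|\vartheta\|=O(\sqrt\rho+j_1)$, and hence

$$
y(t)=\varrho\,j_1\Big(\int_{t_0}^t\beta_{h_1}\Big)o+O(\sqrt\rho+h_1j_1).
$$

The first term of $\dot V$ thus contributes

$$
\tfrac12\varrho j_1^2+O(j_1\sqrt\rho+h_1j_1^2)\ \ge\ \tfrac14\varrho j_1^2 .
$$

For small $\eta_1$, the function $V$ increases by a fixed positive amount on every late interval $[2k,2k+2]$. This contradicts its boundedness. ∎

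### F. Solution of the Tracking Problem

**Theorem 1.** *For a vehicle (1), the following are equivalent.*

1. *Some causal controller tracks $\mathcal S_\delta$ for some $\delta>0$.*
2. *$\operatorname{rank}S=2$ and the vehicle is not conservative.*

*If they hold, then for each $\varepsilon\in(0,\pi/2)$ one can choose $\delta>0$ and the controller so that, for every initial state and every reference in $\mathcal S_\delta$:*

- *$p(t)=p_r(t)$ for all $t\ge2$;*
- *the thrust is always positive;*
- *for $t\ge1$, the angle between $Rd$ and $f_r$ is less than $\varepsilon$, and $\Omega$ and $u$ are uniformly bounded.*

*Proof.* Necessity follows from Proposition 1(a) and (b), since all references with $f_r$ sufficiently close to $mge_3$ belong to $\mathcal S_\delta$.

For sufficiency, Lemmas III.2 and III.3 give a regular cycle $(\gamma^\circ,\omega^\circ)$ of $\Sigma_1$ on which the angle between $\gamma^\circ$ and $d$ is less than $\varepsilon/2$. Let $w^*$ be its feedback.

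By Lemma III.5, reach at time $1$ a state satisfying

$$
p=p_r(0)+\dot p_r(0)+\tfrac12\ddot p_r(0),\qquad \dot p=\dot p_r(0)+\ddot p_r(0), \tag{12}
$$

$$
R^\top f_r(0)=\|f_r(0)\|\,\gamma^\circ(0),\qquad \Omega=\|f_r(0)\|^{1/2}\,\omega^\circ(0).
$$

This maneuver uses only data available at time $0$. It leaves $e(1),\dot e(1)=O(\delta)$, regardless of the initial state.

For $t\ge1$, apply (5) and (6) with

$$
\dot{\bar f}=f_r-\bar f,\qquad \bar f(1)=f_r(1),\qquad n=\bar f/\|\bar f\|,\qquad \lambda=\|\bar f\|^{1/2}.
$$

Variation of constants gives

$$
\|\dot{\bar f}\|=\|f_r-\bar f\|\le\delta\int_0^\infty(1+s)e^{-s}\,ds=2\delta .
$$

For small $\delta$, the scale $\lambda$ therefore stays between positive constants, and $\dot n$, $\dot\lambda$ and $f-\bar f$ are $O(\delta)$.

Near the cycle, (7) is thus the closed loop of $\Sigma_1$ with a perturbation of size $O(\delta)$. It also starts within $O(\delta)$ of the cycle. By (F4), it stays in any prescribed neighborhood of the cycle once $\delta$ is small. This gives the angle bound, positivity of the thrust $Rd\cdot f$, and uniform bounds on $\Omega$, $F$ and $w$. Finally, (5) gives $e=0$ for $t\ge2$. ∎

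**Theorem 2.** *For a vehicle (1) and any $D>0$, the following are equivalent.*

1. *Some causal controller tracks $\mathcal B_D$.*
2. *$\operatorname{rank}S=2$ and $\ker S$ is not a principal axis.*

*If they hold, the controller can be chosen so that $p(t)=p_r(t)$ for all $t\ge2$, from every initial state. For any $\varepsilon>0$ and any axis $n_\star$ as in Lemma III.4, it can also ensure $\|Rn_\star-e_3\|<\varepsilon$ for all $t\ge1$.*

*Proof.* Necessity follows from Proposition 1(a) and (c), with $f_0=0$.

For sufficiency, take a regular cycle of $\Sigma_0$ with $\|\gamma^\circ-n_\star\|<\varepsilon/2$. Put $n=e_3$ and let $\lambda$ be constant. By Lemma III.5, reach at time $1$ a state satisfying (12), $R^\top e_3=\gamma^\circ(0)$ and $\Omega=\lambda\omega^\circ(0)$. Then apply (5) and (6).

The errors at time $1$ are at most $2D/m$, so $f$ has a bound independent of $\lambda$ and of the initial state. Equation (7) is the closed loop of $\Sigma_0$ with a perturbation of size $O(\lambda^{-2})$. For large $\lambda$, (F4) gives the result. ∎

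**Remark III.1.** The classification cannot be read from the linearization at static hovering. When $\operatorname{rank}S=2$, the Hautus test shows that an uncontrollable eigenvalue $s$ of $\Sigma_1$ at $(d,0)$ corresponds to a nonzero $\ell\perp d$ with $S^\top\ell=-s^{-2}\ell$. Such eigenvalues come in pairs $\pm s$, and they exist exactly when $\det[d\ \ Sd\ \ S^2d]=0$. Every vehicle with a plane of symmetry containing $d$ has this defect, because $S$ preserves that plane.

**Remark III.2.** For the tail-sitter of the Introduction, $d=e_3$ and the force acts at $hd$ with $h<0$. Then $S=h^{-1}\operatorname{diag}(J_1,J_2,0)$ and

$$
\Omega^\top Sq(\Omega)=h^{-1}(J_2-J_1)\,\Omega_1\Omega_2\Omega_3 .
$$

Theorem 1 gives exact tracking precisely when $J_1\ne J_2$. When $J_1=J_2$, Proposition 1(b) rules it out even if the acceleration and any finite number of its derivatives are required to be arbitrarily small.

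## IV. Conclusions

For the canonical four-input vehicle with free heading, we characterized exact causal tracking of the center of mass for two classes of references. With rank-two coupling and slowly varying force, the non-minimum-phase obstruction survives only for conservative vehicles. With arbitrary bounded force, it survives exactly when the spare moment acts about a principal axis. In the solvable cases, the position error obeys a linear equation of its own and drives a stabilized attitude motion. This reverses the usual cascade of geometric control.

The results assume an exact model and prescribe no actuator limits. The effort of the initial maneuver depends on the initial state. Theorem 2 uses fast rotation and does not constrain the sign of the thrust, and its converse uses references near free fall. Tracking under given actuator limits remains open, as does the case $\operatorname{rank}S=1$ when higher derivatives of the reference are bounded.

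## Appendix

The following results concern an analytic system $x'=X(x)+wY(x)$ with $w\in\mathbb R$.

**(F1) Generic inputs** [16]. Suppose the system has full rank throughout a coordinate ball. For each $T>0$, a dense set of inputs in $C^\infty[0,T]$ makes the linearization controllable along every trajectory that stays in the ball on $[0,T]$.

**(F2) Integral manifolds** [19], [20]. Through each point passes an analytic immersed submanifold whose tangent spaces are the values of the Lie algebra generated by $X$ and $Y$. The dimension of $\mathcal L_0(x)$ is constant along the flows of $X$ and $Y$.

**(F3) Recurrent drift** [21], [17, Ch. 4]. Suppose the state manifold is connected, $X$ is complete and preserves a smooth finite volume, and the system has full rank everywhere. Then every state can be steered to every other by a piecewise constant input.

**(F4) Stabilization of a regular cycle** [22], [23, Lemma 9.2]. A controllable periodic linear system can be exponentially stabilized by periodic linear feedback. Hence a regular cycle $x^\circ$ has a bounded periodic feedback $w^*(\sigma,x)$, defined near the cycle, that makes it locally exponentially stable. For every small $\varepsilon>0$ there is then $\eta>0$ with the following property. If $\|\Delta\|\le\eta$ within distance $\varepsilon$ of $x^\circ(\sigma)$, then every solution of $x'=X+w^*Y+\Delta$ that starts within $\eta$ of $x^\circ(0)$ stays within $\varepsilon$ of $x^\circ(\sigma)$ for all $\sigma\ge0$.
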